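# LINEAR MESSAGES ARE NEARLY AS FAST AS MIN-SUM FOR DIAGONALLY DOMINANT CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For non-quadratic objectives, the min-sum algorithm transmits entire functions. We show that linear messages match its speed up to logarithmic factors, on every graph and for every twice continuously differentiable, strictly diagonally dominant pairwise objective. Suppose that, on a given problem with $n$ nodes, $T$ min-sum iterations halve the maximum-norm error from every starting point within distance $R$ of the optimum. Then the proposed algorithm reduces the error from $R$ to $\varepsilon$ in $O(T\log n\,\log^2(n\kappa)\log(R/\varepsilon))$ iterations, where $\kappa$ is the ratio of a curvature bound to the dominance margin. The bound also holds with $T$ replaced by $n$ or by $\sqrt{\kappa\log n}$. Each node broadcasts two short quantized numbers per iteration. The nodes must know $n$, $R$ and the curvature and dominance bounds, and local computations are assumed exact.

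***Index Terms***— Convex optimization, message passing, min-sum algorithm, linear messages

## 1. INTRODUCTION

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes. We study the decentralized solution of

$$\min_{x\in\mathbb R^V} f(x),\qquad f(x)=\sum_{i\in V}f_i(x_i)+\sum_{(i,j)\in E}f_{ij}(x_i,x_j).\tag{1}$$

The min-sum algorithm can solve (1) quickly even when $f$ is badly conditioned. On a tree, for instance, it is exact once information has crossed the graph. Moallemi and Van Roy [2] proved its convergence on general graphs under scaled diagonal dominance, and Z. Zhang and Fu [3] extended their result. Its drawback is that each message is a function. Quadratic and piecewise-linear approximations were proposed in [2], where their analysis was left open.

G. Zhang and Heusdens [1] asked for an efficient algorithm whose messages stay simple whatever the objective is. Their generalized linear coordinate-descent (GLiCD) algorithm combines linear messages with quadratic feedback. In two experiments its speed was close to that of min-sum. In general, however, it can be slower by an arbitrarily large factor (see Section 5).

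Other methods do not settle the question. The guarantee for accelerated gradient descent grows as $\sqrt\kappa$ [4]. The accelerated min-sum scheme of [5] concerns quadratic consensus. The surrogate messages of [6] have rates governed by curvature and coupling constants. The interior-point method of [7] passes messages on a clique tree. The method of [8] avoids condition numbers, but it is centralized and sequential. We know of no earlier algorithm with short messages that is guaranteed to keep pace with min-sum on the same non-quadratic problem on a graph with cycles.

In this paper we give such an algorithm for diagonally dominant objectives. We call it the multiplicative-feedback linear (MFL) algorithm. Like GLiCD, it minimizes local potentials plus linear messages plus quadratic feedback, but its feedback weights change multiplicatively. Up to logarithmic factors, its iteration count is at most the smallest of three quantities: the halving time of min-sum on the given problem, the length of a longest path of $G$, and $\sqrt\kappa$.

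The algorithm does not approximate the min-sum messages. The two algorithms are linked instead by the sensitivity of the optimum to small shifts in the arguments of the edge-potentials. We prove that fast convergence of min-sum forces low sensitivity, and that low sensitivity suffices for MFL.

Several tools are borrowed. Coupling a quadratic penalty to exponential weights is the idea behind Sherman's area convexity [9] (see also [10]), and our inner iteration is a local, quantized variant of it. Tolerating a small, gradually reduced error on every edge comes from $\epsilon$-relaxation for network flows [11]. Restarted first-order methods governed by a sensitivity parameter appear in [12] for linear programs.

## 2. PROBLEM FORMULATION

We write $N(i)$ for the neighbors of $i$, and $\|\cdot\|$ for the maximum norm.

**Definition 2.1 (Diagonal dominance).** The objective (1) is diagonally dominant with margin $\mu>0$ if all potentials are twice continuously differentiable and

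$$\partial_i^2f(x)-\sum_{j\in N(i)}|\partial_i\partial_jf(x)|\ge\mu\qquad\text{for all }i\in V,\ x\in\mathbb R^V.\tag{2}$$

Such an $f$ is strongly convex and has a unique minimizer $x^*$. The class contains the pairwise diagonally dominant programs of [1]. It also contains the scaled diagonally dominant pairwise programs of [2] after rescaling the variables, provided the scaling is known.

We fix $R\ge\|x^*\|$ and an accuracy $0<\varepsilon\le R/2$. Let $L$ satisfy, for every $i$,

$$\sup\partial_i^2f\le L,\qquad\sum_{j\in N(i)}\sup|\partial_i\partial_jf|\le L,\tag{3}$$

with suprema over $\|x-x^*\|\le2R$. Put $\kappa=L/\mu\ge1$.

Node $i$ knows $f_i$, the potentials of its edges, and $n,\mu,L,R,\varepsilon$. Iterations are synchronous. As in [1, 2], local computations are exact, and we count iterations.

The min-sum algorithm started at a point $x$ uses $m^{(0)}_{ij}(s)=f_{ij}(x_i,s)$ and

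$$m_{ij}^{(t+1)}(s)=\min_{v}\Big[f_i(v)+f_{ij}(v,s)+\sum_{u\in N(i)\setminus j}m^{(t)}_{ui}(v)\Big].\tag{4}$$

Its estimate $S_t(x)$ has as $i$th entry the minimizer of $f_i+\sum_{u\in N(i)}m_{ui}^{(t)}$.

**Definition 2.2 (Halving time).** $T$ is the least positive integer such that

$$\|S_T(x)-x^*\|\le\tfrac12\|x-x^*\|+\varepsilon/16\qquad\text{whenever }\|x-x^*\|\le R.\tag{5}$$

If there is none, $T=\infty$.

In particular, $T$ is at most the time min-sum needs to reach accuracy $\varepsilon/16$ from all these starting points.

We first move curvature between nodes and edges, so that each edge becomes dominant by itself.

**Lemma 2.1.** *Under (2), the potentials can be replaced by continuously differentiable convex ones, without communication and without changing $f$ or $S_t$, so that:*

*(a) each $f_i$ is $\mu$-strongly convex;*

*(b) for all $p,p'\in\mathbb R^2$ we have $\nabla f_{ij}(p')-\nabla f_{ij}(p)=H(p'-p)$ for a symmetric matrix $H$ with $|H_{12}|\le\min(H_{11},H_{22})$. Here $H_{12}$ is the average of $\partial_i\partial_jf$ on the segment $[p,p']$.*

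*Proof.* Put
$$\psi_{ij}(x_i)=\inf_{x_j}\big[\partial_i^2f_{ij}-|\partial_i\partial_jf_{ij}|\big](x_i,x_j).$$
The neighboring variables in (2) vary independently, so $f_i''+\sum_j\psi_{ij}\ge\mu$. Each $\psi_{ij}$ is upper semicontinuous, hence measurable and locally bounded above. The last inequality then bounds it locally from below.

Let $\varphi_{ij}$ be obtained by integrating $\psi_{ij}$ twice from $0$. Add $\sum_j\varphi_{ij}$ to $f_i$, and subtract $\varphi_{ij}(x_i)+\varphi_{ji}(x_j)$ from $f_{ij}$. Then (a) holds. Integration along the segment gives (b), which implies convexity.

By induction in (4), each $m^{(t)}_{ij}$ changes by $-\varphi_{ji}$ plus a constant. These changes cancel those of the self-potentials in the definition of $S_t$. ∎

From now on we use the potentials of Lemma 2.1.

## 3. MULTIPLICATIVE-FEEDBACK LINEAR ALGORITHM

### 3.1. Message updating expressions

The algorithm keeps a value $y_i$ at each node and two copies $y_i^j,y_j^i$ on each edge $(i,j)$. The message from $j$ to $i$ is the linear function $z_{ji}x_i$. Reparameterizing the potentials as in [1], we define

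$$\Phi_z(y)=\sum_{i\in V}\Big[f_i(y_i)+\sum_{j\in N(i)}z_{ji}y_i\Big]+\sum_{(i,j)\in E}\Big[f_{ij}(y_i^j,y_j^i)-z_{ji}y_i^j-z_{ij}y_j^i\Big].\tag{6}$$

No two brackets share a variable.

Let $A$ be the matrix with two rows for each ordered pair of neighbors, acting on vectors indexed like $y$ by
$$(Ad)_{ji\pm}=\pm\tfrac12(d_i-d_i^j).$$
It has at most $2n^2$ rows. Its entrywise absolute value $|A|$ has row sums one. We index rows by $k$ and columns by $l$. Products, squares and quotients of vectors are entrywise.

The algorithm has a parameter $K\ge1$. Set

$$J=\lceil\log_2(256n\kappa^2)\rceil,\quad\theta=\frac1{80KJ},\quad\zeta=\frac\theta{20},\quad P=\Big\lceil\frac{100\ln(20n^2)}\theta\Big\rceil.\tag{7}$$

A tilde denotes entrywise rounding toward zero to a multiple of $\zeta$.

**Epochs.** Start with $\hat x=0$ and $\rho=R$. While $\rho>\varepsilon$, perform the following steps.

1. Set $y_i=y_i^j=\hat x_i$ and $z_{ji}=\partial_if_{ij}(\hat x_i,\hat x_j)$. Let $B$ be the cube of radius $2\rho$ centered at this $y$. Set $\Gamma=2n\mu\kappa^2\rho^2$.
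2. Perform $J$ phases, halving $\Gamma$ after each.
3. Replace $\hat x_i$ by a point of $\hat x_i+(\rho/4)\mathbb Z$ nearest to $y_i$. Then halve $\rho$.

The output is $\hat x$.

**One phase.** Let $U=\{u:y+4\rho u\in B\}$. This box contains $0$ and lies in the unit cube $\|u\|\le1$. Initialize $c=0$ and $W_k=P\Gamma/(160n^2)$ for every row. The feedback weights are always $\eta=|A|^{\mathsf T}W$. Repeat the following iteration $P$ times, where $+$ marks the next value:

$$q_k=W_k\Big[1+\tfrac1{10}\Big((A\tilde c)_k-\theta-\tfrac12(|A|\tilde c^{\,2})_k\Big)\Big],\tag{8}$$

$$d=\arg\min_{u\in U}\Big[\Phi_z(y+4\rho u)+\langle q,Au\rangle+\tfrac12\sum_l\eta_l(u_l-c_l)^2\Big],\tag{9}$$

$$W_k^+=W_k\exp\Big(\frac{(A\tilde d)_k-\theta}{10}\Big),\qquad c^+=\frac{\eta\,d}{\eta^+}.\tag{10}$$

Let $\bar d$ and $\bar q$ be the averages over the $P$ iterations. The phase ends with

$$y\leftarrow y+4\rho\bar d,\qquad z_{ji}\leftarrow z_{ji}+\frac{\bar q_{ji+}-\bar q_{ji-}}{8\rho}.\tag{11}$$

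**Communication.** Problem (9) splits into a scalar problem at each node and a two-variable problem on each edge. Each consists of a potential, linear terms and quadratic feedback.

Both endpoints of an edge maintain its two copies, its two messages and its four rows. To do so, they need only the node entries $\tilde c_i$ before (8) and $\tilde d_i$ before (10). Node $i$ broadcasts these two numbers. Both have absolute value at most $1.2$ (see Section 4.1), so each takes $O(\log(KJ))$ bits. At the end of an epoch, the node also broadcasts one integer in $[-8,8]$ describing the change of $\hat x_i$. No global sums are needed.

### 3.2. On the convergence speed of the MFL algorithm

Let $\ell\le n$ be the number of nodes on a longest simple path of $G$. For a tree, $\ell$ is the diameter plus one.

**Theorem 3.1.** *Let $f$ satisfy Definition 2.1, and let $R,\varepsilon,\kappa,T$ be as in Section 2. Put*

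$$K_*=\min\Big\{4(T+1),\ \ 2\ell,\ \ 1+\sqrt{6\kappa\ln(3n)}\Big\}.$$

*For every $K\ge K_*$, the MFL algorithm returns $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$ after*

$$O\big(K\,\log n\,\log^2(n\kappa)\,\log(R/\varepsilon)\big)\tag{12}$$

*iterations. Each node broadcasts $O(\log(KJ))$ bits per iteration. The implied constants are absolute.*

The nodes need not know $K_*$. They can run the algorithm with $K=1,2,4,\dots$ and keep the output of the last completed run. The running times grow geometrically. Hence this output is $\varepsilon$-accurate at all times after a number of iterations given by (12) with $K=K_*$. The nodes are not told when that time has come.

## 4. PROOF OF THE THEOREM

### 4.1. Progress in one phase

Define $\operatorname{gap}(y,z)=\Phi_z(y)-\min_B\Phi_z$. A phase halves the bound on this gap, while letting the copies drift slightly apart.

**Lemma 4.1.** *If $y\in B$ and $\operatorname{gap}(y,z)\le\Gamma$ at the start of a phase, then $y\in B$ and $\operatorname{gap}(y,z)\le\Gamma/2$ at its end. Each difference $y_i^j-y_i$ changes by at most $10\theta\rho$.*

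*Proof.* Put $r(u)=\Phi_z(y+4\rho u)-\min_B\Phi_z$. This function is convex and nonnegative on $U$, and $r(0)\le\Gamma$.

Since $\|d\|\le1$ and $\theta\le0.1$, the exponent in (10) has absolute value at most $0.11$. Therefore $\|c\|\le e^{0.11}<1.2$ throughout, and (8) gives $q_k\ge W_k/2>0$. Define

$$s=\eta c,\qquad\Psi=\tfrac12\sum_l\eta_lc_l^2+10\sum_kW_k.$$

By (10), $s^+-s=\eta(d-c)$.

*Step 1: one iteration.* We claim that

$$\Psi^+-\Psi\le\langle s^+-s,d\rangle+\langle q,Ad\rangle-0.9\,\theta\|q\|_1.\tag{13}$$

For a row $k$, omitting its index on the left, write

$$a=(A\tilde d)_k-\theta,\qquad b=(A\tilde c)_k-\theta,\qquad\beta=a/10,$$

$$X=10-\tfrac12(|A|d^2)_k,\qquad Y=10-\tfrac12(|A|\tilde c^{\,2})_k,\qquad\tau=\sqrt{(|A|(d-c)^2)_k}.$$

With $\Delta\eta=\eta^+-\eta$, we have
$$\eta^+(c^+)^2=\big(\eta-\Delta\eta+(\Delta\eta)^2/\eta^+\big)d^2.$$
The Cauchy–Schwarz inequality gives
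$$\frac{(\Delta\eta_l)^2}{\eta_l^+}\le\sum_k|A_{kl}|\frac{(W_k^+-W_k)^2}{W_k^+}=2\sum_k|A_{kl}|W_k(\cosh\beta-1).$$
Also $\frac12\eta(d^2-c^2)=\eta(d-c)d-\frac12\eta(d-c)^2$. Combining these relations and using $\|d\|\le1$, we obtain

$$\Psi^+-\Psi\le\langle s^+-s,d\rangle+\sum_kW_k\Big[X(e^\beta-1)+\cosh\beta-1-\tfrac12\tau^2\Big].\tag{14}$$

For $|\beta|\le0.11$, both $e^\beta-1-\beta$ and $\cosh\beta-1$ are at most $0.6\beta^2$. Moreover,
$$0<X\le10,\qquad|X-Y|\le1.1(\tau+\zeta),\qquad|a-b|\le\tau+2\zeta.$$
By (8), $q_ka/W_k=(Y+b)\beta$, and $b=10\beta-(a-b)$. The bracket in (14) therefore exceeds $q_ka/W_k$ by at most

$$\big(|X-Y|+|a-b|\big)|\beta|-3.4\beta^2-\tfrac12\tau^2\le\big(2.1\tau|\beta|-3.4\beta^2-\tfrac12\tau^2\big)+3.1\zeta|\beta|.$$

The quadratic form on the right is nonpositive, because $2.1^2<6.8$. The last term is at most $\zeta/2\le\zeta q_k/W_k$. Thus row $k$ contributes at most
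$$q_k(a+\zeta)\le q_k\big((Ad)_k-\theta+2\zeta\big)$$
to (14). Since $2\zeta=0.1\theta$, this proves (13).

*Step 2: summation.* The optimality condition for (9) says that, for every $u\in U$,
$$r(d)+\langle q,Ad\rangle+\langle s^+-s,d\rangle\le r(u)+\langle q,Au\rangle+\langle s^+-s,u\rangle.$$
Add this to (13) and sum over the phase.

Initially $s=0$ and $\Psi\le P\Gamma/8$. At the end,
$$\Psi-\langle s,u\rangle\ge10\sum_kW_k-\tfrac12\sum_l\eta_lu_l^2\ge9\sum_kW_k.$$
Dividing by $P$ and using the convexity of $r$ gives, for every $u\in U$,

$$\frac9P\sum_kW_k^{\rm end}+r(\bar d)+0.9\,\theta\|\bar q\|_1\le\frac\Gamma8+r(u)+\langle\bar q,Au\rangle.\tag{15}$$

*Step 3: consequences.* By (10),
$$\frac{W_k^{\rm end}}P\ge\frac\Gamma{160n^2}\exp\Big(\frac P{10}\big((A\bar d)_k-\theta-\zeta\big)\Big).$$
For $u=0$, the right side of (15) is at most $9\Gamma/8$, and every term on the left is nonnegative. Hence

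$$(A\bar d)_k\le\theta+\zeta+\frac{10\ln(20n^2)}P\le1.15\,\theta,\qquad\|\bar q\|_1\le\frac{1.25\,\Gamma}\theta.\tag{16}$$

The rows come in opposite pairs, so each $y_i^j-y_i$ changes by at most $4\rho\cdot2.3\,\theta\le10\theta\rho$. The new $y$ lies in $B$ because $\bar d\in U$.

Finally, the update of $z$ adds $\langle\bar q,Au\rangle$ and a constant to $\Phi_z(y+4\rho u)$. By (15) and (16), the new gap is

$$r(\bar d)+\langle\bar q,A\bar d\rangle-\min_{u\in U}\big[r(u)+\langle\bar q,Au\rangle\big]\le\frac\Gamma8+0.25\,\theta\|\bar q\|_1<\frac\Gamma2.\qquad∎$$

### 4.2. Progress in one epoch

Let $h=(h_i^j)$ have one entry for each ordered pair of neighbors. Define the shifted objective

$$f^h(x)=\sum_if_i(x_i)+\sum_{(i,j)\in E}f_{ij}(x_i+h_i^j,\ x_j+h_j^i).$$

It is $\mu$-strongly convex. Its minimizer $x^h$ is continuous in $h$, since $\mu\|x^h-x^{h'}\|_2\le\|\nabla f^{h'}(x^h)\|_2$.

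**Definition 4.1 (Shift stability).** The problem is $K$-stable if

$$\|x^h-x^*\|\le K\|h\|+\varepsilon/8$$

for every $h$ such that $\|h\|\le R$ and $\|x^h-x^*\|\le R$.

**Lemma 4.2.** *Suppose the problem is $K$-stable. If an epoch starts with $\|\hat x-x^*\|\le\rho$, where $\varepsilon<\rho\le R$, then its new estimate has error at most $\rho/2$.*

*Proof.* At the start, every edge bracket of (6) is at its minimum. The bracket of node $i$ is $\mu$-strongly convex and has derivative $\partial_if(\hat x)$. By (3), $|\partial_if(\hat x)|\le2L\rho$. The initial gap is therefore at most $n(2L\rho)^2/(2\mu)=\Gamma$.

After the $J$ phases, put $h_i^j=y_i^j-y_i$. Lemma 4.1 and (7) give
$$\operatorname{gap}(y,z)\le\frac{\mu\rho^2}{128},\qquad\|h\|\le10J\theta\rho=\frac\rho{8K}.$$

The function $t\mapsto\|x^{th}-x^*\|$ is continuous on $[0,1]$ and vanishes at $0$. By stability it takes no value in $(\rho/4,R]$. Hence $\|x^h-x^*\|\le\rho/4$.

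For $x\in\mathbb R^V$, let $y[x]$ have node entries $x_i$ and copies $x_i+h_i^j$. Then $\Phi_z(y[x])-f^h(x)$ does not depend on $x$. Also $y[x^h]\in B$, because $\rho+\rho/4+\rho/8<2\rho$. The vector $y_V=(y_i)_{i\in V}$ satisfies $y[y_V]=y$, so
$$\frac\mu2\|y_V-x^h\|_2^2\le f^h(y_V)-f^h(x^h)\le\frac{\mu\rho^2}{128}.$$
Thus $\|y_V-x^h\|\le\rho/8$. Rounding adds at most $\rho/8$, and the total error is at most $\rho/2$. ∎

### 4.3. Fast min-sum implies stability

The next lemma is the link between the two algorithms. It shows that min-sum, started at the optimum of a shifted problem, can leave that point only slowly.

**Lemma 4.3.** *For every $h$ and every $t\ge0$,*

$$\|S_t(x^h)-x^h\|\le2(t+1)\|h\|.\tag{17}$$

*Consequently, if $T<\infty$, the problem is $4(T+1)$-stable.*

*Proof.* For differentiable convex functions on $\mathbb R$ and $\gamma\ge0$, write $g\sim_\gamma\bar g$ if
$$g'(s-\gamma)\le\bar g'(s)\le g'(s+\gamma)\qquad\text{for all }s.$$
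This relation has the following properties:

- $g\sim_\gamma g$, and the relation is preserved by sums with the same $\gamma$.
- Translating the argument of $\bar g$ by at most $\sigma$ increases $\gamma$ by at most $\sigma$.
- Strongly convex functions related by $\sim_\gamma$ have minimizers within distance $\gamma$.

Fix an edge. For a differentiable strongly convex $g$, put
$$(\mathcal Eg)(s)=\min_v\,[g(v)+f_{ij}(v,s)].$$
This function is convex and differentiable. Its derivative is $\partial_jf_{ij}(v,s)$, where $v$ is the minimizer. We claim that

$$g\sim_\gamma\bar g\quad\Longrightarrow\quad\mathcal Eg\sim_\gamma\mathcal E\bar g.\tag{18}$$

Let $v$ be the minimizer for $g$ at $s\pm\gamma$, let $\bar v$ be the minimizer for $\bar g$ at $s$, and put $D=v-\bar v$. Subtracting the two optimality conditions and using Lemma 2.1(b) gives
$$g'(v)-\bar g'(\bar v)+H_{11}D\pm H_{12}\gamma=0.$$
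If $D>\gamma$, then $g'(v)>g'(\bar v+\gamma)\ge\bar g'(\bar v)$ and $H_{11}D\pm H_{12}\gamma\ge0$. This is a contradiction. The case $D<-\gamma$ is symmetric, so $|D|\le\gamma$. It follows that
$$(\mathcal Eg)'(s\pm\gamma)-(\mathcal E\bar g)'(s)=H_{12}D\pm H_{22}\gamma$$
is nonnegative for the upper sign and nonpositive for the lower sign. This proves (18).

Now put $\sigma=\|h\|$. Run min-sum from $x^h$ on both $f$ and $f^h$, with messages $m^{(t)}$ and $\bar m^{(t)}$. Lemma 2.1(b) gives
$$f_{ij}(x_i^h,\cdot)\sim_\sigma f_{ij}(x_i^h+h_i^j,\cdot),$$
and hence $m_{ij}^{(0)}\sim_{2\sigma}\bar m_{ij}^{(0)}$.

An update for $f$ consists of a sum followed by $\mathcal E$. An update for $f^h$ also contains two translations of size at most $\sigma$, one before $\mathcal E$ and one after it. By induction,
$$m_{ij}^{(t)}\sim_{2(t+1)\sigma}\bar m_{ij}^{(t)}.$$
The estimates of the two runs therefore differ by at most $2(t+1)\sigma$.

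The run on $f^h$ always returns $x^h$ (compare [2, Lemma 2]). To see this, consider the identities
$$(\bar m_{ij}^{(t)})'(x_j^h)=\partial_jf_{ij}(x_i^h+h_i^j,\ x_j^h+h_j^i).$$
They hold for $t=0$. If they hold at time $t$, then $\nabla f^h(x^h)=0$ shows that the estimate is $x^h$. It also shows that $x_i^h$ attains the minimum in the update at $s=x_j^h$, which gives the identities at time $t+1$. This proves (17).

Finally, if $\|x^h-x^*\|\le R$, then (5) and (17) give
$$\|x^h-x^*\|\le2(T+1)\|h\|+\tfrac12\|x^h-x^*\|+\varepsilon/16.$$
Rearranging proves stability. ∎

### 4.4. Two bounds that do not involve min-sum

**Lemma 4.4.** *The problem is $K$-stable for $K=2\ell$ and for $K=1+\sqrt{6\kappa\ln(3n)}$.*

*Proof.* Let $\xi=x^h-x^*$ and $\sigma=\|h\|$, with $\|\xi\|\le R$ and $\sigma\le R$. Subtract the optimality conditions of $f^h$ and $f$. By Lemma 2.1, $\xi$ minimizes a quadratic
$$\sum_i\mu_i\xi_i^2+\sum_{e\in E}(\xi_e+h_e)^{\mathsf T}H_e(\xi_e+h_e),\qquad\mu_i\ge\mu,$$
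where $\xi_e$ and $h_e$ contain the two entries belonging to $e$. Each edge matrix satisfies
$$u^{\mathsf T}Hu=|H_{12}|(u_1\pm u_2)^2+(H_{11}-|H_{12}|)u_1^2+(H_{22}-|H_{12}|)u_2^2.$$
Thus $\xi$ is the weighted least-squares solution of a system with two kinds of equations:

- Single equations $\xi_i=t$ with $|t|\le\sigma$. Their total weight at node $i$ is some $w_i\ge\mu$.
- One pair equation $\xi_i\pm\xi_j=t$ per edge, with $|t|\le2\sigma$. Their weights satisfy $\sum_{e\ni i}\omega_e\le L$, by (3).

*First bound.* Discard equations of weight zero. The weighted least-squares solution of a system of full column rank is a convex combination of the solutions of its nonsingular square subsystems [13].

In such a subsystem, each connected component has as many equations as nodes. It is therefore either a tree with one single equation, or a graph with one cycle and no single equation.

In the first case, every entry of the solution has absolute value at most $\sigma+2\sigma(\ell-1)$. In the second, let the cycle have $p$ nodes. By nonsingularity, elimination around it gives $2\xi_i$ as a signed sum of $p$ right-hand sides. A node at distance $p'$ from the cycle thus has an entry of absolute value at most $(p+2p')\sigma$, and $p+p'\le\ell$. In both cases the bound $2\ell\sigma$ follows.

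*Second bound.* Fix a node $o$. Let $M$ be the normal matrix of the system, and let $g=M^{-1}e_o$, where $e_o$ is the unit vector of $o$. Then

$$|\xi_o|\le\sigma\Big(\sum_iw_i|g_i|+2\sum_e\omega_e|g_i\pm g_j|\Big).\tag{19}$$

For an odd nondecreasing function $\chi$, pairing $Mg=e_o$ with $\chi(g)$ gives
$$\chi(g_o)=\sum_iw_ig_i\chi(g_i)+\sum_e\omega_e(g_i\pm g_j)\big(\chi(g_i)\pm\chi(g_j)\big).$$
All terms on the right are nonnegative. The choice $\chi=\operatorname{sign}$ yields $\sum_iw_i|g_i|\le1$, and so $\sum_i|g_i|\le1/\mu$.

Next use the logarithmic test function $\chi(t)=\operatorname{arsinh}(n\mu t)$. Put $Z_e=|g_i|+|g_j|+1/(n\mu)$. Since $\chi'\ge1/Z_e$ between $g_i$ and $\mp g_j$,
$$\sum_e\omega_e\frac{(g_i\pm g_j)^2}{Z_e}\le\operatorname{arsinh}n\le\ln(3n).$$
Also $\sum_e\omega_eZ_e\le\frac32\kappa$. The Cauchy–Schwarz inequality in (19) now gives $|\xi_o|\le\sigma\big(1+\sqrt{6\kappa\ln(3n)}\big)$. ∎

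*Proof of Theorem 3.1.* By Lemmas 4.3 and 4.4, the problem is $K$-stable for every $K\ge K_*$. Initially $\|\hat x-x^*\|\le R$. By Lemma 4.2, the error is at most $\varepsilon$ after $\lceil\log_2(R/\varepsilon)\rceil$ epochs. Each epoch has $JP=O(KJ^2\log n)$ iterations, which gives (12). The message length was established in Section 3.1. ∎

## 5. APPLICATION TO THE AVERAGING PROBLEM

The averaging problem of [1, 14] has potentials
$$f_i(x_i)=\tfrac12(x_i-v_i)^2,\qquad f_{ij}(x_i,x_j)=\tfrac\alpha2(x_i-x_j)^2,$$
where the $v_i$ are measurements. The optimum approaches their mean as $\alpha\to\infty$. We may take $\mu=1$ and $\kappa=1+\alpha\max_i|N(i)|$. On any fixed graph, Theorem 3.1 shows that MFL halves the error bound in $O(\log^2\alpha)$ iterations, for $\alpha\ge2$.

Neither earlier algorithm has this property. In the following two examples all measurements equal $1$, and the starting point is $0$.

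**GLiCD on a path with three nodes.** Min-sum is exact after two iterations. Run GLiCD with a common feedback weight $\eta\ge\alpha$, as prescribed in [1]. Let $e_t$ be the error of its estimates for the middle node, and put $\gamma=\alpha/(1+\alpha)$. Eliminating the leaf variable from the update gives
$$e_1=\frac{\eta}{1+\eta+\gamma},\qquad e_{t+1}=\frac{\eta-\gamma}{1+\eta+\gamma}\,e_t\quad(t\ge1).$$
Hence $e_t\ge(1-3/(\alpha+2))^t$, and halving the error takes $\Omega(\alpha)$ iterations.

**Min-sum on the complete graph with four nodes.** In the error variable $e=1-x$, every message has the form $\frac12k_t(e-p_t)^2$ up to a constant. Here $k_0=\alpha$, $p_0=1$, and
$$k_{t+1}=\frac{\alpha(1+2k_t)}{\alpha+1+2k_t},\qquad p_{t+1}=\frac{2k_t}{1+2k_t}\,p_t.$$
By induction, $k_t\ge\alpha/2$. The error of the estimate is
$$\frac{3k_t}{1+3k_t}\,p_t\ge\Big(\frac\alpha{1+\alpha}\Big)^{t+1}.$$
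Min-sum therefore needs $\Omega(\alpha)$ iterations to halve the error, against $O(\log^2\alpha)$ for MFL.

## 6. CONCLUSION

For diagonally dominant pairwise programs, function-valued messages give min-sum at most a polylogarithmic advantage in iterations over linear messages. This holds problem by problem on every graph, when the speed of min-sum is measured over all starting points in a ball around the optimum. On some problems the linear messages are exponentially faster.

The constants in (7) were chosen for the proof, and we make no claim about practical performance. It remains open whether the comparison holds when the scaling vector is unknown, or for pairwise convex programs without diagonal dominance.

## 7. REFERENCES

[1] G. Zhang and R. Heusdens, "Generalized Linear Coordinate-Descent Message-Passing for Convex Optimization," in *Proc. ICASSP*, 2012, pp. 2009–2012.

[2] C. C. Moallemi and B. Van Roy, "Convergence of Min-Sum Message Passing for Convex Optimization," *IEEE Trans. Inf. Theory*, vol. 56, no. 4, pp. 2041–2050, 2010. Lemma numbering follows arXiv:0705.4253.

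[3] Z. Zhang and M. Fu, "Convergence of Message-Passing for Distributed Convex Optimisation with Scaled Diagonal Dominance," arXiv:1904.04465.

[4] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[5] P. Rebeschini and S. Tatikonda, "Accelerated Consensus via Min-Sum Splitting," in *Advances in Neural Information Processing Systems*, 2017.

[6] K. Ding, M. Maros, and G. Scutari, "A New Decomposition Paradigm for Graph-structured Nonlinear Programs via Message Passing," arXiv:2512.24676.

[7] S. Khoshfetrat Pakazad, A. Hansson, and M. S. Andersen, "Distributed Primal-dual Interior-point Methods for Solving Loosely Coupled Problems Using Message Passing," arXiv:1502.06384.

[8] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable Non-Smooth Convex Optimization with Nearly-Linear Gradient Oracle Complexity," arXiv:2208.03811.

[9] J. Sherman, "Area-Convexity, $\ell_\infty$ Regularization, and Undirected Multicommodity Flow," in *Proc. STOC*, 2017.

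[10] A. Jambulapati and K. Tian, "Revisiting Area Convexity: Faster Box-Simplex Games and Spectrahedral Generalizations," in *Advances in Neural Information Processing Systems*, 2023.

[11] D. P. Bertsekas, L. C. Polymenakos, and P. Tseng, "An $\epsilon$-Relaxation Method for Separable Convex Cost Network Flow Problems," *SIAM J. Optim.*, vol. 7, 1997.

[12] R. Cole, C. Hertrich, Y. Tao, and L. A. Végh, "A First Order Method for Linear Programming Parameterized by Circuit Imbalance," in *Proc. IPCO*, 2024.

[13] A. Ben-Tal and M. Teboulle, "A Geometric Property of the Least Squares Solution of Linear Equations," *Linear Algebra Appl.*, vol. 139, pp. 165–170, 1990.

[14] C. C. Moallemi and B. Van Roy, "Consensus Propagation," *IEEE Trans. Inf. Theory*, vol. 52, no. 11, pp. 4753–4766, 2006.
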